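# Complexity of Model Checking for Disjunctions of Dependence Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence atom $\mathrm{dep}(X,y)$ says that, in a team of assignments, the variables in $X$ determine the single variable $y$. A disjunction of such atoms holds if the team can be split into parts, one satisfying each atom. The complexity of model checking is known for fixed disjunctions of two atoms, and it can be NP-complete for three.

We classify all fixed disjunctions of dependence atoms, of any length and arity, on finite teams over an unbounded set of values. Model checking is in AC⁰, L-complete, NL-complete, equivalent to bipartite matching, or NP-complete. An explicit test on at most three atoms at a time tells which case holds. The main step is to show that adding a non-trivial atom to a disjunction never makes model checking easier.

The same five cases exhaust all quantifier-free, conjunction-free formulae over a relational vocabulary, even with classical disjunction. For formulae with classical disjunction we give no test.

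**ACM Subject Classifiers:** F.1.3 Complexity measures and classes; F.4.1 Mathematical logic

## 1 Introduction

A table that violates a functional dependency may still be the union of a few tables that each obey one. In Väänänen's dependence logic [Vää07] a table is called a *team*, a functional dependency is an atom, and such a decomposition is expressed by disjunction. Evaluating a disjunction therefore means searching for a split of the team.

Ebbing and Lohmann [EL12] looked for the sources of hardness in modal dependence logic by restricting its operators. For atoms of unbounded arity, the only fragment they left unclassified consists of disjunctions of dependence atoms and literals. They also noted that every fixed modal formula can be checked in polynomial time. When variables range over arbitrary values this is no longer so, unless P = NP. One can then ask exactly which disjunctions are hard.

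Kontinen [Kon13] showed that disjunctions of two atoms can be checked in NL, and that $\mathrm{dep}(x,y)\vee\mathrm{dep}(u,v)\vee\mathrm{dep}(u,v)$ is NP-complete. Durand et al. [DKRV15] extended the NL bound to quantifier-free formulae of disjunction width two. Fröhlich, Kolaitis and Meier [FKM25] proved that each disjunction of two atoms is first-order definable, L-complete or NL-complete. They asked whether all quantifier-free formulae can be classified.

In this paper we give such a classification for the formulae without conjunction. Consider

$$\varphi=\mathrm{dep}(X_1,y_1)\vee\dots\vee\mathrm{dep}(X_k,y_k),\qquad y_i\notin X_i,\tag{1}$$

and put $Z_i:=X_i\cup\{y_i\}$. We identify atoms with their indices, so repeated atoms count separately. Three notions suffice.

- Atoms $a,b$ are *incomparable* if $X_a\not\subseteq X_b$ and $X_b\not\subseteq X_a$.
- The pair $(a,b)$ is *loose* if $X_a\not\subseteq X_b$ and $X_b\not\subseteq Z_a$.
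- A third atom $c$ *disturbs* a loose pair $(a,b)$ if $X_c\not\subseteq X_a\cap X_b$ and $Z_a\cup X_b\not\subseteq X_c$.

Our main result, Theorem 5.5, is that the first applicable line of Table 1 gives the complexity of checking the fixed formula $\varphi$ in a finite team.

| Line | Condition | Complexity | Example |
|---|---|---|---|
| 1 | some loose pair is disturbed | NP-complete | dep(x,z) ∨ dep(y,z) ∨ dep(xy,u) |
| 2 | some atom is incomparable with two others | equivalent to bipartite matching | dep(xy,z) ∨ dep(yz,x) ∨ dep(zx,y) |
| 3 | some pair is loose | NL-complete | dep(x,z) ∨ dep(y,z) ∨ dep(xyz,u) |
| 4 | two atoms are incomparable | L-complete | dep(x,y) ∨ dep(y,x) ∨ dep(xy,z) |
| 5 | the sets $X_i$ form a chain | in AC⁰ | dep(x,y) ∨ dep(xz,y) ∨ dep(xz,u) |

*Table 1: Classification of the formulae (1).*

Thus arbitrarily long disjunctions can be tractable, and from three atoms on, bipartite matching appears as a further case. Together with a recent theorem of Chatterjee et al. [CGG+26], the table shows that every such formula is in NC or NP-complete.

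The main obstacle is that additional disjuncts weaken a formula. A hard instance for three atoms may become trivially true once a fourth atom on the same variables is added. Section 4 shows how to disable any atom, however it overlaps with the others.

Several ideas come from earlier work. The two-atom algorithms are those of [Kon13, FKM25]. Splitting along a common left-hand side and using matchings also occur in the dichotomy for optimal database repairs [LKR20], which concerns a different problem. Building a forcing gadget from a minimal unsatisfiable instance is familiar from [KST93]. Our forks play the role of the relations that simulate fan-out in [Fed01].

## 2 Disjunctions of dependence atoms

We first fix the semantics and the decision problem.

**Definition 2.1** (Teams). Let $V$ be a finite set of variables. A *row* is a function from $V$ to an infinite set of values, and a *team* is a finite set of rows.

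- $T\models\mathrm{dep}(X,y)$ iff any two rows of $T$ that agree on $X$ agree on $y$.
- $T\models\psi\vee\theta$ iff $T=T_1\cup T_2$ with $T_1\models\psi$ and $T_2\models\theta$.

The empty disjunction holds only in the empty team. We call $X$ the *left side* of $\mathrm{dep}(X,y)$. It may be empty.

An atom with $y\in X$ is *trivial*: it makes every disjunction containing it valid. Until Section 6, $\varphi$ is a fixed formula of the form (1) and $V$ is its set of variables.

**Definition 2.2** (Problems). $\mathrm{MC}(\varphi)$ asks whether a given team satisfies $\varphi$. BM asks whether a given bipartite graph has a matching that covers all left vertices.

We write $\le$ for uniform AC⁰ many-one reducibility, and completeness refers to $\le$. A problem $Q$ is *equivalent to bipartite matching* if $\mathrm{BM}\le Q$ and $Q$ has uniform constant-depth polynomial-size circuits with oracle gates for BM.

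**Definition 2.3** (Covers). An *$i$-block* of $T$ is a class of rows under agreement on $X_i$. An *$i$-cell* is a class under agreement on $Z_i$. Blocks and cells of different atoms are regarded as different even if they contain the same rows.

A *cover* of $T$ is a set of cells, at most one from each block, whose union is $T$. It *uses* the blocks and atoms to which its cells belong and *avoids* the others. A *$J$-cover* uses only atoms from the set $J$.

We identify blocks and cells by their atom and their values, so they persist when rows are added. A cover is *restricted* to a subteam by intersecting its cells with the subteam and dropping the empty ones.

**Lemma 2.4.** *$T\models\varphi$ iff $T$ has a cover. In particular, $\mathrm{MC}(\varphi)$ is in NP.*

*Proof.* A subteam satisfies atom $i$ iff it meets at most one cell of each $i$-block. ∎

## 3 Tractable disjunctions

Form a graph on the atoms by joining incomparable ones, and call its connected components *layers*. A layer is *uniform* if $Z_i$ is the same for all its atoms.

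**Lemma 3.1.** *The layers can be ordered so that $X_i\subseteq X_j$ whenever $j$ lies in a later layer than $i$. If no loose pair is disturbed, then the following hold for every layer $K$ with $|K|\ge2$.*

*(a) If $K$ contains a loose pair, then $|K|=2$. Otherwise $K$ is uniform.*

*(b) $Z_i\subseteq X_j$ for all $i\in K$ and all $j$ in later layers.*

*Proof.* Compare atoms by inclusion of left sides. Let $i,i'\in K$ be incomparable and let $j\notin K$. Then $j$ is comparable with both, so it is strictly below both or strictly above both. By connectivity, $j$ is below all of $K$ or above all of $K$. Hence, of any two layers, one lies entirely below the other. This relation is transitive, which gives the order.

(a) Suppose $(a,b)$ is a loose pair in $K$ and $|K|\ge3$. Then some third atom is incomparable with $a$ or $b$, and it disturbs the pair.

Next, suppose $i,i'$ are incomparable and $(i,i')$ is not loose. Then $X_{i'}\subseteq Z_i$ and $X_{i'}\not\subseteq X_i$, so

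$$Z_i=X_i\cup X_{i'}.\tag{2}$$

If $K$ has no loose pair, adjacent atoms therefore have the same set $Z_i$, and $K$ is uniform.

(b) Choose $i'$ incomparable with $i$. Then $X_i\cup X_{i'}\subseteq X_j$. If $(i,i')$ is not loose, apply (2). If it is loose, then $Z_i\subseteq X_j$ because $j$ does not disturb it. ∎

We can now evaluate a formula one layer at a time.

**Theorem 3.2.** *Suppose that no loose pair of $\varphi$ is disturbed. Then $\mathrm{MC}(\varphi)$ has uniform constant-depth polynomial-size circuits with BM gates. If the first applicable line of Table 1 is 3, 4 or 5, then $\mathrm{MC}(\varphi)$ is in NL, L or AC⁰, respectively.*

*Proof.* We use induction on the number of layers, starting from the empty disjunction. Let $K$ be the first layer and $\rho$ the disjunction of the other atoms.

Suppose $K=\{i\}$. Every block of every atom lies inside an $i$-block. Therefore

$$T\models\varphi\iff\text{every $i$-block $B$ has a cell $E$ with }B\setminus E\models\rho.\tag{3}$$

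This is a first-order condition in terms of $\rho$, and it settles line 5.

Suppose $|K|\ge2$. Call the classes of rows under agreement on $\bigcup_{i\in K}Z_i$ *bundles*. Every cell of an atom in $K$ is a union of bundles. By Lemma 3.1(b), every block of an atom in $\rho$ lies inside one bundle. Let $T^*$ be the union of the bundles that falsify $\rho$. It follows that $T\models\varphi$ iff $T^*$ has a $K$-cover. By Lemma 3.1(a), one of the following tests for such a cover applies.

- If $|K|=2$, take a Boolean variable for each cell. Require that one of the two cells of each row is chosen, and that no two cells of a block are. This is an instance of 2SAT.
- If $K$ is uniform, its cells are the bundles. A $K$-cover exists iff the bundles of $T^*$ can be matched to distinct blocks containing them. This is an instance of BM.
- If $K$ is uniform and $|K|=2$, regard blocks as vertices and bundles as edges. The edges of a multigraph can be assigned to distinct endpoints iff no component has more edges than vertices. This can be tested in L, since undirected reachability is in L [Rei08].

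Each step is a constant-depth computation with oracles for $\mathrm{MC}(\rho)$ and for one of these tests. Both L and NL = coNL are closed under such computations.

Finally, BM gates can solve 2SAT because BM is NL-hard (cf. [CSV84]). Indeed, a digraph on a vertex set $W$ has a path from $s$ to $t\neq s$ iff its arcs and all loops contain a perfect matching from $W\setminus\{t\}$ to $W\setminus\{s\}$. ∎

## 4 Removing disjuncts

For the lower bounds we want to forbid the use of selected blocks.

**Definition 4.1** (Closed blocks). An instance of $\mathrm{CMC}(\varphi)$ is a team $T$ with a set $D$ of *closed* blocks. The question is whether $T$ has a cover that avoids $D$. Blocks outside $D$ are *open*.

We will reduce this problem to $\mathrm{MC}(\varphi)$. For $A\subseteq V$ and $n\ge1$, let $T^{A,n}$ be the union of $n$ copies of $T$, where the $h$-th copy of a row $t$ is

$$t^h(v):=\begin{cases}t(v)&\text{if }v\in A,\\(t(v),h)&\text{otherwise.}\end{cases}$$

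We say that $A$ *cuts* atom $j$ if $X_j\subseteq A$ and $Z_j\not\subseteq A$.

**Lemma 4.2.**

*(a) A cover of $T$ that uses no atom cut by $A$, repeated on every copy, gives a cover of $T^{A,n}$.*

*(b) If $n>k|T|$, then every cover of $T^{A,n}$ restricts on some copy to a cover that uses no atom cut by $A$.*

*(c) For every set $J$ of atoms, some team has no $J$-cover.*

*Proof.* (a) If $X_j\not\subseteq A$, no $j$-block meets two copies. If $Z_j\subseteq A$, every $j$-block or $j$-cell of $T^{A,n}$ is the union of all copies of a $j$-block or $j$-cell of $T$. In both cases at most one cell is chosen per block.

(b) An atom cut by $A$ has at most $|T|$ blocks in $T^{A,n}$, and each of its cells lies in one copy. The chosen cells of these atoms thus meet at most $k|T|$ copies.

(c) For $J=\emptyset$ take a single row. Otherwise pick $j\in J$, and obtain $J'$ by deleting the atoms cut by $X_j$, which include $j$. By induction some $T$ has no $J'$-cover. By (b), $T^{X_j,n}$ has no $J$-cover for large $n$. ∎

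Now fix an atom $a$. Call an atom $j$ *low* if $X_j\subseteq X_a$, and *strong* if in addition $Z_j\subseteq Z_a$. Put

$$P:=\{j\mid Z_j\subseteq X_a\}.$$

The atoms in $P$ are strong and have smaller left sides than $a$. Given an assignment $r$ of values to $X_a$, the *root block* of a low atom $j$ is the $j$-block with values $r|_{X_j}$.

The next lemma builds a team that the root block of $a$ can serve, and that cannot do without a strong root block.

**Lemma 4.3.** *There are a team $G$ and an assignment $r$ with the following properties.*

*(a) $G$ has a cover that uses no atom of $P$ and no root block other than that of $a$.*

*(b) Every cover of $G$ that uses no atom of $P$ uses the root block of a strong atom.*

*Proof.* Let $J_1$ consist of the atoms that are neither in $P$ nor cut by $Z_a$. Let $J_0$ consist of the atoms of $J_1$ that are not low. Then $a\in J_1\setminus J_0$. Every atom of $J_1\setminus J_0$ is strong and is cut by $X_a$, whereas no atom of $J_0$ is cut by $X_a$.

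By Lemma 4.2(c) there is an inclusion-minimal team $U$ without a $J_0$-cover. Choose $u\in U$ and $n>k|U|$, and put $r:=u|_{X_a}$. Call a $J_1$-cover *free* if it uses no root block.

By Lemma 4.2(b), $U^{X_a,n}$ has no $J_1$-cover. By Lemma 4.2(a), $(U\setminus\{u\})^{X_a,n}$ has a $J_0$-cover, and such a cover is free. Put back the copies of $u$ one at a time. At some point we obtain a team $H$ and a copy $t\in H$ of $u$ such that $H\setminus\{t\}$ has a free cover and $H$ has none.

Since $t|_{X_a}=r$, adding the $a$-cell of $t$ to this free cover gives a $J_1$-cover of $H$ whose only root block is that of $a$.

Put $G:=H^{Z_a,m}$ with $m>k|H|$. This copying leaves the values on $X_a$ unchanged, so it preserves which blocks are root blocks. Part (a) follows from Lemma 4.2(a).

For (b), take a cover of $G$ that uses no atom of $P$. By Lemma 4.2(b) it restricts to a $J_1$-cover of some copy of $H$. That cover is not free, so it uses the root block of an atom in $J_1\setminus J_0$. Such an atom is strong. ∎

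Attaching $G$ to a block of $a$ does not force that block to be spent on $G$, since another strong atom might serve $G$ instead. An exchange argument shows that this gives no advantage.

**Theorem 4.4.** *$\mathrm{CMC}(\varphi)\le\mathrm{MC}(\varphi)$. In particular, $\mathrm{MC}(\psi)\le\mathrm{MC}(\varphi)$ whenever $\psi$ is obtained from $\varphi$ by deleting atoms.*

*Proof.* Let $(T,D)$ be an instance and let $B\in D$ be an $a$-block. Take $G$ and $r$ from Lemma 4.3. Rename the values in each column of $G$ injectively, so that $r$ becomes the value of $B$ and all other values are new. A row of $T$ and a row of $G$ can then agree at $v$ only if $v\in X_a$ and both have the value $r(v)$. This has two consequences in $T':=T\cup G$.

1. A block that meets both $T$ and $G$ is a root block.
2. A cell that meets both $T$ and $G$ belongs to an atom of $P$ and contains all of $B$.

Let $D'$ consist of $D\setminus\{B\}$ and all non-root blocks of atoms in $P$ that meet $G$. We claim that $(T,D)$ and $(T',D')$ have the same answer.

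First suppose that $T$ has a cover avoiding $D$. Combine it with the cover of $G$ from Lemma 4.3(a). By (1) above, the only block that both might use is $B$, and the first cover avoids $B$. The result is a cover of $T'$ avoiding $D'$.

Conversely, take a cover of $T'$ avoiding $D'$. We first show that it contains a cell $E'$ that meets $G$ and belongs to the root block $B'$ of a strong atom $j$. If its restriction to $G$ uses an atom of $P$, this follows from the definition of $D'$. Otherwise it follows from Lemma 4.3(b).

If no chosen cell of $B$ meets $T$, the restriction to $T$ avoids $D$ and we are done. So let $E$ be a chosen cell of $B$ that meets $T$. By consequence 2, $E$ misses $G$, and hence $B'\ne B$. Since $j$ is strong, $E$ lies inside a single cell $E''$ of $B'$.

Replace $E$ and $E'$ by $E''$. If $E'$ misses $T$, no row of $T$ is lost. If $E'$ meets $T$, then $E'=E''$ by consequence 2, and again no row is lost. Restricting to $T$ gives a cover that avoids $D$. This proves the claim.

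The step removes the closed block $B$ and creates closed blocks only for atoms with smaller left sides. We apply it in rounds $\ell=|V|-1,\dots,0$, treating in round $\ell$ all closed blocks of atoms $a$ with $|X_a|=\ell$. Each attached team has constant size and depends only on its block and on its own new values. A round can therefore be carried out in AC⁰, and it enlarges the team by a constant factor. After the last round no block is closed.

For the second statement, give the missing variables a constant value and close all blocks of the deleted atoms. ∎

**Example 4.5.** Let $\varphi=\mathrm{dep}(x,y)\vee\mathrm{dep}(y,x)$, let $a$ be its first atom, and let $r(x)=0$. The team $G=\{0,1\}\times\{0,1\}$ has the properties in Lemma 4.3. It has four rows and four blocks, and its cells are singletons. A cover exists, and every cover uses the root block.

## 5 Lower bounds

In this section $J$ is a set of two or three atoms among whose left sides there is no least one. We close all blocks of the other atoms and ignore those atoms from now on.

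There are at least two different inclusion-minimal left sides, and the intersection of two of them contains no left side. Let $C$ be the intersection of all minimal left sides. An atom $p\in J$ is *pure* if $X_j\not\subseteq X_p$ for every other $j\in J$.

**Definition 5.1** (Gadgets and networks). A *gadget* is a team whose rows agree on $C$, together with a set of closed blocks and a list of *ports*. The ports are open blocks of pure atoms. A set $S$ of ports *suffices* if some cover avoids the closed blocks and the ports outside $S$. We use three kinds of gadget.

- A *socket* has one port, and the empty set suffices.
- A *$d$-clause* has $d$ ports, and exactly the non-empty sets suffice.
- A *fork* has ports $\pi_0,\pi_1,\pi_2$, and $S$ suffices iff $\pi_0\in S$ or $\{\pi_1,\pi_2\}\subseteq S$.

A *network* consists of gadgets and of *links*, each joining two ports of different gadgets. It is *feasible* if every link can be charged to one of its two ports so that no port is charged twice and the uncharged ports of every gadget suffice.

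**Lemma 5.2.** *Feasibility of networks built from copies of finitely many fixed gadgets reduces to $\mathrm{MC}(\varphi)$.*

*Proof.* By Theorem 4.4 it is enough to reduce to $\mathrm{CMC}(\varphi)$. Rename values so that rows of different gadgets agree exactly on $C$. Different gadgets then share no block.

Consider a link between a $p$-block and a $p'$-block. Choose atoms $i_1=p,i_2,\dots,i_n=p'$ with minimal left sides, and an index $m$, such that

- consecutive atoms have different left sides, and
- every minimal left side occurs both among $i_1,\dots,i_m$ and among $i_{m+1},\dots,i_n$.

This choice depends only on $p$ and $p'$.

Let $w_0$ and $w_n$ be gadget rows in the two ports. We add *inner rows* $w_1,\dots,w_{n-1}$, which take the common values on $C$. For each $v\notin C$, break the sequence $w_0,\dots,w_n$ between $w_{h-1}$ and $w_h$ whenever $v\notin X_{i_h}$. At $v$, give the first piece the value $w_0(v)$, the last piece the value $w_n(v)$, and every other piece its own new value. The row $w_m$ lies in neither the first nor the last piece.

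Two inner rows $w_g,w_h$ with $g<h$ agree exactly on $X_{i_{g+1}}\cap\dots\cap X_{i_h}$. They share a block only if they are consecutive, and then they lie in different cells of it.

Let $1\le h\le m$, and let $u$ be any row that is not an inner row of this link. Then $w_h$ and $u$ agree only within $X_{i_1}\cap\dots\cap X_{i_h}$. For $h\ge2$ they therefore share no block. Since $p$ is pure, the only block that $w_1$ shares with such rows is the port, where $w_1$ forms a cell by itself. The other end is symmetric.

Leave open the $i_h$-block $\{w_{h-1},w_h\}$ for $2\le h\le n-1$, and close all other blocks consisting only of inner rows. There are $n-1$ inner rows, and these $n-2$ blocks cover at most one row each. Hence one of the two ports must be spent on an inner row, and either port is enough. A port spent in this way covers nothing else.

Doing this for every link gives a team that has a cover avoiding the closed blocks iff the network is feasible. Each gadget and each link contributes a fixed pattern of rows, so the construction is in AC⁰. ∎

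Next we construct the gadgets. For sets $A,B\supseteq C$, let $[e,f]$ be the row whose value at $v$ records $e$ if $v\notin A$, records $f$ if $v\notin B$, and records nothing else. Two such rows agree exactly on

- $A$ if only their first indices differ,
- $B$ if only their second indices differ,
- $A\cap B$ if both differ.

**Lemma 5.3.**

*(a) If $J$ consists of two incomparable atoms, there are a socket and a 2-clause.*

*(b) If $J=\{p,q,s\}$ and $p$ is incomparable with $q$ and $s$, there are a socket and a 3-clause.*

*(c) If $J$ is a loose pair, or a loose pair with a disturbing atom, there is a fork.*

*(d) If $J$ is a loose pair with a disturbing atom, there is a 3-clause.*

*Proof.* In each case $J$ has no least left side. Blocks of atoms in $J$ are open unless we close them.

(a) Both atoms are pure. A single row with one of its blocks as port is a socket. With both blocks as ports it is a 2-clause.

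(b) The atom $p$ is pure, so a single row again gives a socket. If $q$ and $s$ are incomparable, all three atoms are pure, and a single row with three ports is a 3-clause. Otherwise assume $X_q\subseteq X_s$.

If $y_q\notin X_s$, take three rows that pairwise agree exactly on $X_s$. They form one $q$-block and one $s$-block, both with singleton cells. These blocks can cover any two rows but not all three. The three $p$-blocks are singletons, and we make them the ports.

If $y_q\in X_s$, put $A=X_q$ and $B=X_s$, and take the four rows $[e,f]$ with $e,f\in\{1,2\}$. They form one $q$-block. For each $e$, the two rows $[e,\cdot]$ form both a $q$-cell and an $s$-block with singleton cells. So $q$ and $s$ can cover any three rows but not all four. The four $p$-blocks are singletons. Make three of them ports and close the fourth.

(c) Let $(a,b)$ be the loose pair. If there is a third atom $c$, close all its blocks. Put $A=X_a$ and $B=Z_a$, and take

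$$t_0=[1,1],\qquad t_1=[2,1],\qquad t_2=[2,2].$$

These rows form one $a$-block with cells $\{t_0\}$ and $\{t_1,t_2\}$. Their $b$-blocks are singletons because $X_b\not\subseteq Z_a$. If $b$ is pure, these $b$-blocks are the ports of a fork.

If $b$ is not pure, then $X_c\subseteq X_b$. Since $c$ disturbs the pair, $X_c\not\subseteq X_a$, so $a$ is pure. For each $h$ add a row $t_h'$ that agrees with $t_h$ on $X_b$ and has new values elsewhere. Then $\{t_h,t_h'\}$ is a $b$-block with singleton cells, and $\{t_h'\}$ is an $a$-block because $X_a\not\subseteq X_b$. Make this $a$-block the port $\pi_h$. The $b$-block can be spent on $t_h$ exactly when $\pi_h$ is available, so we again have a fork.

(d) Let $c$ disturb $(a,b)$. If $c$ is incomparable with $a$ or $b$, apply (b). Otherwise $c$ is below both or above both. Since it disturbs the pair, we get

$$X_a\cup X_b\subseteq X_c,\qquad y_a\notin X_c.$$

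In particular $b$ is pure. Put $A=Z_a$ and $B=X_c$, so that $A\cap B=X_a$. Take the six rows $[e,f]$ with $e,f\in\{1,2,3\}$ and $e\ne f$.

These rows form one $a$-block, whose cells are the three pairs $[\cdot,f]$. Since $X_b\not\subseteq Z_a$, each of the three pairs $[e,\cdot]$ is both a $b$-block and a $c$-block. The $c$-cells are singletons. Make the $b$-blocks the ports.

Atom $c$ can cover one row of each pair $[e,\cdot]$. The $a$-cell $[\cdot,f]$ covers one row of each pair with $e\ne f$ and misses the pair with $e=f$. Thus no cover avoids all ports. If the port $[e,\cdot]$ is available, choosing $f=e$ gives a cover. ∎

The reductions no longer depend on the shape of the atoms.

**Theorem 5.4.** *If $\varphi$ satisfies the condition in line 1, 2, 3 or 4 of Table 1, then $\mathrm{MC}(\varphi)$ is hard for NP, BM, NL or L, respectively.*

*Proof.* Let $J$ be a set of atoms witnessing the condition. By Lemma 5.2 it is enough to reduce to feasibility of networks. Closing ports of a $d$-clause gives clauses with fewer ports.

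*Lines 1 and 3.* Lemma 5.3 provides forks and $d$-clauses, with $d=3$ and $d=2$ respectively. We reduce from satisfiability of formulae with at most $d$ literals per clause. As in [Tov84], replace the occurrences of each variable by new variables joined in a cycle of implications. Every variable then occurs at most once with one sign and at most twice with the other.

Represent each variable by a fork, reserving $\pi_0$ for the first sign and $\pi_1,\pi_2$ for the second. Represent each clause by a clause gadget with one port per literal. Link each of these ports to its own fork port of the appropriate variable and sign.

Given a satisfying assignment, charge the links of true literals to the forks and the other links to the clauses. Every clause keeps an uncharged port. Every fork keeps $\pi_0$ or both of $\pi_1,\pi_2$ uncharged. So the network is feasible.

Conversely, in a feasible charging all links charged to one fork have the same sign. Make these literals true. Every clause has a link charged to a fork, and so it is satisfied.

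*Line 2.* We first reduce BM to graphs of left degree at most three. Let $v_1,\dots,v_n$ be the right vertices. Replace each left vertex $u$ by a path

$$u_1,\ r_1,\ u_2,\ \dots,\ r_{n-1},\ u_n$$

with new left vertices $u_i$ and new right vertices $r_i$. Join $u_i$ to $v_i$ if $uv_i$ was an edge. At least one $u_i$ must be matched outside the path, and any one is enough. So the answer is unchanged.

Now represent left vertices by clauses with one port per edge, right vertices by sockets, and edges by links. The network is feasible iff every clause can charge one of its links to a socket of its own. This is the required matching.

*Line 4.* It is L-hard to decide whether two distinct vertices $s,t$ of a forest lie in different trees, since the configuration graph of a clocked deterministic machine is a forest (cf. [CM87]). Attach a triangle at $s$ and another at $t$. Represent vertices by sockets and edges by links. The network is feasible iff no component has more edges than vertices. This holds iff $s$ and $t$ lie in different trees. ∎

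This completes the classification.

**Theorem 5.5.** *For every formula $\varphi$ of the form (1), the complexity of $\mathrm{MC}(\varphi)$ is given by the first line of Table 1 whose condition $\varphi$ satisfies.*

*Proof.* Combine Lemma 2.4 with Theorems 3.2 and 5.4. ∎

A formula is *coherent* [Kon13] if, for some $n$, every team that falsifies it has a falsifying subteam with at most $n$ rows.

**Corollary 5.6.** *Let $\varphi$ be of the form (1).*

*(a) The line of $\varphi$ in Table 1 is the first line attained by a disjunction of at most three of its atoms. It can be found in time polynomial in the length of $\varphi$.*

*(b) $\mathrm{MC}(\varphi)$ is in NC or NP-complete.*

*(c) $\varphi$ is coherent iff its left sides form a chain.*

*Proof.* (a) Each condition in lines 1–4 is witnessed by at most three atoms.

(b) Bipartite matching is in NC [CGG+26], so Theorem 3.2 puts lines 2–5 in NC.

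(c) For a chain, (3) gives a first-order definition that is also correct for infinite teams. Every quantifier-free formula with such a definition is coherent [BFH+26, Corollary 13]. In all other cases $\mathrm{MC}(\varphi)$ is L-hard and hence outside AC⁰ [FSS84], whereas coherent formulae can be checked in AC⁰. ∎

## 6 Literals and classical disjunction

We now allow the literals $x=y$, $x\ne y$, $R(\bar x)$ and $\neg R(\bar x)$, where $R$ is a relation symbol of positive arity. A literal holds in a team if it holds in every row. An input to $\mathrm{MC}(\varphi)$ is now a finite structure with a team over it. Negated dependence atoms may also occur. They hold only in the empty team and count as empty disjunctions.

**Lemma 6.1.** *Let $\varphi$ be a disjunction of literals and dependence atoms. Identify $x$ with $y$ for every disjunct $x\ne y$, and let $\delta$ be the disjunction of the resulting dependence atoms. Then $\varphi$ is valid, or $\delta$ has the form (1) and $\mathrm{MC}(\varphi)$ and $\mathrm{MC}(\delta)$ reduce to each other.*

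*Proof.* A team satisfies $\varphi$ iff the rows that falsify all literals satisfy the disjunction of the dependence atoms. These rows respect the identifications. Hence $\mathrm{MC}(\varphi)\le\mathrm{MC}(\delta)$.

If after the identifications there is a trivial atom, a disjunct $x=x$, or a pair of disjuncts $R(\bar x),\neg R(\bar x)$, then $\varphi$ is valid. Otherwise take a team $T$ for $\delta$, extended by constants to all remaining variables. Tag each value with its variable, and interpret $R$ as

$$\{t(\bar x)\mid t\in T\text{ and }\neg R(\bar x)\text{ is a disjunct}\}.$$

Give identified variables equal values. No row satisfies a literal, so this input satisfies $\varphi$ iff $T\models\delta$. ∎

Finally we add classical disjunction, as in [EL12]: $T\models\psi\sqcup\theta$ iff $T\models\psi$ or $T\models\theta$.

**Theorem 6.2.** *Let $\varphi$ be built from literals and dependence atoms with $\vee$ and $\sqcup$. Then $\mathrm{MC}(\varphi)$ is in AC⁰, L-complete, NL-complete, equivalent to bipartite matching, or NP-complete.*

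*Proof.* Since $\vee$ distributes over $\sqcup$, the formula is equivalent on finite inputs to $\varphi_1\sqcup\dots\sqcup\varphi_m$, where no $\varphi_i$ contains $\sqcup$. Delete members until none is redundant.

Lemma 6.1 assigns to each $\varphi_i$ a line of Table 1, where valid formulae get line 5. Let $\varphi_1$ have the smallest line number. The upper bound of this line holds for $\varphi$. It remains to prove the lower bound when the line is not 5.

Obtain $\psi$ from $\varphi_1$ by deleting its *constancy atoms*, those with empty left side. These atoms witness none of the conditions in lines 1–4. So $\psi$ has the same line as $\varphi_1$, and it suffices to show $\mathrm{MC}(\psi)\le\mathrm{MC}(\varphi)$.

Write $I+I'$ for the disjoint union of two inputs. It satisfies $\psi$ iff both summands do. A subteam satisfying a constancy atom lies within one summand.

As $\varphi_1$ is not redundant, some input $I_0$ satisfies $\varphi_1$ and no other $\varphi_i$. Let $U$ be an input that falsifies $\psi$ with an inclusion-minimal team. To satisfy $\varphi_1$ in $I_0+nU$, each of the $n$ copies of $U$ needs its own constancy atom. Hence there is a largest $n\geq0$ such that $I_1:=I_0+nU$ satisfies $\varphi_1$. We claim that

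$$I_1+I\models\varphi\iff I\models\psi.$$

If $I\models\psi$, combine the splits of $I_1$ and $I$.

Conversely, suppose $I_1+I\models\varphi$. Satisfaction passes to the summand $I_0$, so $I_1+I\models\varphi_1$. If $I\not\models\psi$, some constancy atom is spent on $I$, and $I_1$ can be split without it. Spending that atom on one row of a further copy of $U$ gives $I_1+U\models\varphi_1$. This contradicts the choice of $n$.

Since $I_1$ is fixed, $I\mapsto I_1+I$ is the required reduction. ∎

**Remark 6.3.** In the fragment left unclassified in [EL12], the formula is part of the input and each determined variable is a single proposition. Table 1 does not apply there, but covers show directly that three atoms suffice for NP-hardness. We claim no priority for this simple observation.

Given a formula with three literals per clause, make three copies of each variable, of sorts 1, 2 and 3, and use sort $i$ in position $i$. Tie the copies together by a cycle of implications. Pad each implication with a new variable of the missing sort, once with each sign. Now take one world per clause, in which propositions $\bar p_i$ name the variable of sort $i$ and $q_i$ gives its sign. The team of all worlds satisfies $\bigvee_{i=1}^3\mathrm{dep}(\bar p_i,q_i)$ iff the formula is satisfiable.

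## 7 Conclusion

We have determined the complexity of model checking for every fixed disjunction of dependence atoms over an unbounded set of values (Theorem 5.5). Unless P = NP, a disturbed loose pair is the only cause of intractability. All other disjunctions can be evaluated layer by layer with 2SAT and matching (Theorem 3.2). Literals and classical disjunction produce no further cases (Theorem 6.2).

Two questions remain open. The proof of Theorem 6.2 discards redundant members of a classical disjunction, and we do not know how to recognize them effectively. Also, we have not classified atoms that determine several variables at once, which are a restricted form of conjunction. Theorem 4.4 holds for them, since its proof uses only $X_i\subsetneq Z_i$. Equation (2), however, depends on having a single determined variable.
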